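\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{coro}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{A Nearly Quadratic Worst-Case Gap Between Adaptive and Deterministic Model-Free Tracking of High-Dimensional Euler--Lagrange Systems with Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much a regressor is worth when the actuators of an Euler--Lagrange (E--L) system cannot overpower its uncertainty. A fully actuated conservative plant must join a feasible reference with torque of size $\eps$, while staying in a safe set that contains an energy well. For single-well plants with $m$ unknown linear parameters and exact measurements, an adaptive controller does so in time $O((m+1)/\eps)$. Without a regressor, an optimization-free controller does so in time $O(\eps^{-2})$, given Lipschitz and nondegeneracy bounds. The main result is that this loss is unavoidable. In even dimension $n\ge16$, every deterministic model-free controller needs worst-case time at least $\eps^{-a}$ as $\eps\to0$, for each $a<2-12/(n-2)$. Hence $2$ is the smallest exponent valid in all dimensions. In high enough dimension, a polynomial gap persists under bounds on any fixed number of derivatives of the potential.
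\end{abstract}

\section{Introduction}
\subsection{Motivation}
Two kinds of controllers are used to keep uncertain Euler--Lagrange (E--L) systems within state and input constraints. Adaptive controllers need a regressor, which expresses the dynamics through finitely many unknown constants. Model-free controllers, such as approximation-free prescribed performance control (PPC) \cite{ppc} and funnel control (FC) \cite{survey}, need at most a few bounds. A regressor is costly to derive for a machine with many joints. A designer therefore wants to know whether it makes any specification achievable that would otherwise be out of reach.

\subsection{State of the Art: Constrained Control with Dominant Actuators}
Ghosh and Bhasin \cite{gb} combine a time-varying barrier Lyapunov function \cite{tee} with a saturated adaptive law. They give an offline feasibility condition for prescribed state and input envelopes, and present PPC and FC as special cases. Their condition asks the torque envelope to dominate worst-case bounds on the gravitational, Coriolis and friction terms. Model-free controllers are available under conditions of the same type \cite{hopfe,das}. Other designs respond to saturation by relaxing the error envelope \cite{berger,gkes} or modifying the reference \cite{foti}. Since these results give sufficient conditions, comparing them does not show that either kind of controller is more capable.

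\subsection{What if the actuators cannot dominate the uncertainty?}
A weak actuator can still bring a lightly damped plant onto a reference that needs little torque, by acting over many swings. During this transient, it cannot cancel modeling errors larger than itself. The controller has to anticipate them, and without a regressor it learns them only near configurations that it has visited. The relevant measure of performance is then the earliest time at which the state envelopes may close around the reference.

\subsection{State of the Art: Weak Actuators and Limits of Feedback}
For known plants with periodic free motions, averaging shows that inputs of size $\eps$ act on the time scale $1/\eps$ \cite{bp}. Model-based swing-up of a double pendulum has been demonstrated with a small fraction of the gravity torque \cite{sachtler}. Limits of feedback are known for scalar discrete-time plants with Lipschitz \cite{xieguo} or parametric \cite{ho} uncertainty, and for the regret of safe adaptation \cite{sali}. We know of no earlier lower bound for model-free steering of weakly actuated E--L systems beyond the energy bound of order $1/\eps$.

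Several of our tools are borrowed. The controllers use boundary-layer feedback \cite{slotine}, damping injection \cite{jq}, and the repetition and time reversal of recorded motions, as in iterative learning \cite{arimoto,fujimoto}. Counting parameter updates by a dimension argument comes from batch identification \cite{kkk}. The lower bound uses a resisting oracle \cite{ny}, and its limiting exponent is the one found in \cite{carmon} for the different problem of computing stationary points. The separate treatment of transversal and tangent curves is modeled on the Kakeya literature \cite{cordoba,wolff}.

\subsection{Contribution}
We study fully actuated plants with torque level $\eps$ and a deadline $T$. The contributions are the following.
\begin{enumerate}
\item We design a model-free, optimization-free controller that meets the constraints if $\eps^2T$ exceeds a constant (Theorem~\ref{th:free}). It allows unknown inertia, several nondegenerate wells, and disturbances up to $\eps/8$.
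\item For undisturbed single-well plants with a regressor and exact measurements, it suffices that $\eps T/(m+1)$ exceed a constant (Theorem~\ref{th:adapt}).
\item Our main result is a worst-case lower bound for all deterministic model-free controllers that keep the state in a fixed bounded set (Theorem~\ref{th:lower}). If $p$ derivatives of the gravity vector are bounded and $n$ is even, then $T\ge\eps^{-a}$ is necessary for small $\eps$ whenever
\[
1<a<1+\frac1p-\frac{12}{n-2}.
\]
For $p=1$, this approaches the exponent of Theorem~\ref{th:free} as $n$ grows. The plants used have identity inertia and a single well.
\end{enumerate}

\subsection{Notation}
The Euclidean norm and its induced norms are written $\|\cdot\|$, and $\sat(v)\triangleq v/\max\{1,\|v\|\}$. The state is $x=(q,\dot q)$. We write $S_\lambda x\triangleq(q,\lambda\dot q)$, and $R\triangleq S_{-1}$ reverses the velocity. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change between occurrences. They never depend on $\eps$, on $T$ or on the particular plant.

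\section{Problem Formulation}
Consider the E--L system
\begin{equation}
M(q)\ddot q+V_m(q,\dot q)\dot q+\nabla P(q)=\tau+d,
\label{plant}
\end{equation}
where $q\in\mathbb R^n$, the inertia $M$ and potential $P$ are smooth and unknown, and $V_m$ is formed from the Christoffel symbols of $M$. The signal $d$ collects friction and disturbances. The matrix $\dot M-2V_m$ is skew-symmetric, so the energy $H\triangleq\frac12\dot q^\top M\dot q+P$ satisfies $\dot H=\dot q^\top(\tau+d)$.

The left side of \eqref{plant}, evaluated along a curve $q(\cdot)$, is the force that the curve requires. We denote it by $\F[q]$. Since $V_m\dot q$ is quadratic in $\dot q$, the reversed curve $q(-t)$ requires the force $\F[q](-t)$.

\vspace{0.2cm}
\noindent\textbf{State constraints:} For given envelopes $\phi_q,\phi_{\dot q}$,
\begin{equation}
\|q(t)\|<\phi_q(t),\quad\|\dot q(t)\|<\phi_{\dot q}(t)\qquad\forall t\ge0.
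\label{statecon}
\end{equation}

\noindent\textbf{Input constraint:} For a continuous envelope $\phi_\tau\ge\eps$,
\begin{equation}
\|\tau(t)\|\le\phi_\tau(t)\qquad\forall t\ge0.
\label{inputcon}
\end{equation}
Given a $C^2$ reference $q_d$, with state $x_d$, and a deadline $T$, the objective is to satisfy \eqref{statecon}, \eqref{inputcon} and
\begin{equation}
\|x(t)-x_d(t)\|\le\eps\,\ee^{-(t-T)/2}\qquad\forall t\ge T.
\label{goal}
\end{equation}
The positive constants $k_0,\dots,k_3$ below are known.

\begin{property}\label{pM}
The inertia is symmetric with $k_1I\le M(q)\le k_2I$. Its first and second derivatives are bounded by $k_2$.
\end{property}

\begin{property}\label{pP}
The potential satisfies $\min P=0$, $\|\nabla^2P\|\le k_2$ and $k_1\|q\|^2-k_2\le P(q)\le k_2(1+\|q\|^2)$. For some unknown nonempty set $Z$ of at most $k_0$ numbers,
\begin{equation}
\|\nabla P(q)\|^2\ge k_1\dist(P(q),Z).
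\label{loj}
\end{equation}
\end{property}

Condition \eqref{loj} is a nondegeneracy condition on the equilibria. We call a plant with both properties \emph{single-well} if $\nabla^2P\ge k_1I$. For such plants we take $Z=\{0\}$. The next property is used only by the adaptive controller.

\begin{property}\label{pY}
A regressor $Y$ and a set $\Theta\subset\mathbb R^m$ are known. Each $\vartheta\in\Theta$ defines a single-well plant with $\F[q]=Y(q,\dot q,\ddot q)\vartheta$, and the true plant is given by some $\theta\in\Theta$.
\end{property}

\begin{assumption}\label{aref}
We have $\|x(0)\|\le k_3$, $\|x_d(t)\|\le k_3$ and $\phi_\tau(t)\le k_2$. On the true plant, $\|\F[q_d](t)\|\le\phi_\tau(t)-\eps/2$ for $t\ge T$.
\end{assumption}

Define
\[
\bar E\triangleq k_2(1+k_3^2),\qquad\bar X\triangleq\sqrt{2(\bar E+1+k_2)/k_1}.
\]
Then $\|x\|\le k_3$ implies $H\le\bar E$, and $H\le\bar E+1$ implies $\|x\|\le\bar X$.

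\begin{assumption}\label{aenv}
Both state envelopes exceed $\bar X$ on $[0,T]$. For $t\ge T$, they exceed $\|q_d\|$ and $\|\dot q_d\|$, respectively, by more than $\eps\,\ee^{-(t-T)/2}$.
\end{assumption}

Thus the plant may swing until the deadline, after which the envelopes may close. The constraints \eqref{statecon} follow from \eqref{goal} if $H\le\bar E+1$ on $[0,T]$.

\begin{definition}\label{def:free}
Fix the problem data and let $d=0$. A deterministic model-free controller assigns to each plant a measurable input satisfying \eqref{inputcon}, subject to one restriction. If the functions $M,P$ of two plants agree on a neighborhood of the path $q([0,t])$ followed by the first plant, then the two inputs agree on $[0,t]$.
\end{definition}

\begin{remark}
Every deterministic causal feedback with unique closed-loop solutions obeys this restriction. The definition allows exact measurements, unlimited memory, online optimization, learned approximators and the use of a nominal model.
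\end{remark}

\section{Proposed Methodology}
In this section, constants depend only on $n,k_0,\dots,k_3$ unless indicated otherwise.

\subsection{Saturated Tracking of a Virtual Reference}
Let $q_v$ be a curve with Lipschitz derivative and state $x_v$. With $e\triangleq q-q_v$ and $r\triangleq\dot e+e$, we use the feedback
\begin{equation}
\tau=-\phi_\tau\sat(r/\mu),
\label{track}
\end{equation}
where $\mu>0$ is either constant or proportional to $\ee^{-t/2}$.

\begin{lemma}\label{l:track}
There exist $c_1,C_1>0$ with the following property. Suppose that $\|x_v\|\le\bar X+1$ and $\|\F[q_v]\|+\|d\|\le\phi_\tau-\eps/4$ on an interval. If initially $\|x-x_v\|\le A\mu\le c_1\eps$ for some $A\ge1$, then \eqref{track} gives $\|x-x_v\|\le C_1A\mu$ throughout the interval.
\end{lemma}
\begin{proof}
The hypotheses bound $\ddot q_v$. While $\|x-x_v\|\le1$,
\begin{align*}
M\dot r+V_mr&=\tau+d-M(\ddot q_v-\dot e)-V_m(\dot q_v-e)-\nabla P\\
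&=\tau+d-\F[q_v]+O(\|x-x_v\|).
\end{align*}
Let $V\triangleq r^\top Mr/\mu^2$, so that initially $V\le2k_2A^2$. As long as $V\le3k_2A^2$, we have $\|r\|\le CA\mu$, and $\dot e=-e+r$ yields $\|x-x_v\|\le C_1A\mu$. If also $V>k_2$, then $\|r\|>\mu$, and skew-symmetry gives
\[
\tfrac12\mu^2\dot V\le-(\eps/4-CA\mu)\|r\|<0
\]
for small $c_1$. Hence $V\le2k_2A^2$ throughout.
\end{proof}

\subsection{Braking Time}
\begin{lemma}\label{l:brake}
For each $b>0$ there exists $C_b$ with the following property. Suppose that $\|x\|\le\bar X$ and $b\|\tau+d\|\le\|\dot q\|$ on an interval.

(a) On any unit subinterval with maximal speed $v$, we have $\dist(H,Z)\le C_bv^2$.

(b) The interval has length at most $C_b/\eps$ if, throughout it,
\[
\dot H\le-b\|\dot q\|\min\{\eps,\|\dot q\|\},\quad\|\dot q\|^2+\dist(H,Z)\ge b\eps^2.
\]
\end{lemma}
\begin{proof}
Constants here may depend on $b$. On a unit subinterval, $M\dot q=O(v)$ and $\frac{d}{dt}(M\dot q)=-\nabla P+O(v)$, while $\nabla P$ varies by $O(v)$. Integration gives $\nabla P=O(v)$. Together with \eqref{loj}, this proves (a).

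It also gives $\ddot q=O(v)$, so the speed is at least $v/2$ for a time of at least $c$. Under the hypotheses of (b), part (a) implies $v\ge c\eps$. Hence $H$ falls by at least $c\eps v$ on the subinterval. By (a), the quantity $\int_0^H\dist(u,Z)^{-1/2}du$ then falls by at least $c\eps$. This quantity lies in $[0,C]$, since $H$ is bounded and $Z$ has at most $k_0$ points.
\end{proof}

\subsection{Model-Free Control Design}
Suppose that the plant is braked from a state $x$ with only part of the available torque. Replaying the recorded motion backward leads to $Rx$. The torque left over can shift the endpoint by a multiple of $\eps$ in any direction. Algorithm~\ref{alg} repeats this operation.

To \emph{trim} a recorded curve means to change an end state by adding a cubic polynomial on the adjacent unit interval. The cubic and its derivative vanish at the other end of that interval. Moving an end state by $O(\mu)$ changes the states and the required force along the curve by $O(\mu)$.

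\begin{algorithm}[t]
\caption{Brake and Replay}
\label{alg}
\textbf{Input:} $x(0)$, $q_d$, $T$, and $\mu=c_2\eps$ with $c_2$ small.
\begin{algorithmic}[1]
\State Set $J=\lceil2k_3/\mu\rceil$. Place equally spaced states $w_0,\dots,w_J$ on the segment from $x(0)$ to $x_d(T)$. Set $w_{J+1}=w_{J+2}=w_J$.
\For{$j=0,\dots,J+1$}
\State Apply $\tau=0$ for one time unit, then $\tau=-\frac\eps4\dot q/\|\dot q\|$ while $\|\dot q\|>\mu$. Record this motion.
\State Trim the record to start at $R^jw_{j+1}$ and to end at rest at the current position.
\State Track the reversed trimmed record using \eqref{track}.
\EndFor
\State Form a periodic curve by traversing each of the last two trimmed records forward and then backward.
\State Track this curve, sped up by the least factor $\lambda\ge1$ that places its passage through $w_J$ at time $T$.
\State For $t\ge T$, track $q_d$ with $\mu(t)=c_2\eps\,\ee^{-(t-T)/2}$.
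\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:free}
There exist $c_2,\eps_0,K_1>0$ such that the following holds. Let Properties~\ref{pM}--\ref{pP} and Assumptions~\ref{aref}--\ref{aenv} hold, with $\eps\le\eps_0$ and $\|d\|\le\eps/8$. Then Algorithm~\ref{alg} ensures \eqref{statecon}--\eqref{goal} under the feasibility condition
\[
\textbf{C1:}\qquad\eps^2T\ge K_1.
\]
\end{theorem}
\begin{proof}
We fix $c_2$ first, and then $\eps_0$ and $K_1$. The constants multiplying $\mu$ below do not depend on $c_2$.

\textit{Step 1 (cycles):} We claim that cycle $j$ starts within $C_1\mu$ of $R^jw_j$. This is true for $j=0$. If it is true for $j$, then $H\le\bar E+C\eps$ while coasting. During braking, $\dot H\le-\eps\|\dot q\|/8$ and $\|\dot q\|>c_2\eps$. By Lemma~\ref{l:brake}(b), braking lasts at most $C/\eps$.

The record requires the force $\tau+d$, whose norm is at most $3\eps/8$. Trimming moves its end states by at most $(C_1+1)\mu$, so the trimmed record requires at most $3\eps/8+C\mu$. The replay starts with error at most $\mu$. For small $c_2$, Lemma~\ref{l:track} applies with $A=1$. The replay therefore ends within $C_1\mu$ of $R^{j+1}w_{j+1}$, which proves the claim.

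\textit{Step 2 (timing):} The last two trimmed records start at $w_J$ and $Rw_J$, in some order, and end at rest. The periodic curve is therefore $C^1$ and passes through $w_J$. Its period $\Pi$ is at most $C/\eps$, and the last cycle ends within $C_1\mu$ of its initial state $R^Jw_J$.

The cycles take time at most $C/\eps^2$, which is at most $T/2$ for large $K_1$. Hence $\lambda-1\le2\Pi/T\le\m u$ for large $K_1$. Speeding up the curve then changes its states and required force by $O(\mu)$. Lemma~\ref{l:track} gives $\|x(T)-x_d(T)\|\le C\mu$.

\textit{Step 3 (constraints):} By Assumption~\ref{aref}, Lemma~\ref{l:track} applies to $q_d$ on $[T,\infty)$. This yields \eqref{goal} for small $c_2$. Up to time $T$, the state stays within $O(\mu)$ of a recorded state or its reversal. Thus $H\le\bar E+C\eps\le\bar E+1$, and \eqref{statecon} follows. The input constraint holds by construction.
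\end{proof}

\subsection{Adaptive Control Design}
With a regressor, the braking motion from the target can be simulated before the target has been visited.

\begin{theorem}\label{th:adapt}
There exist $\eps_0,K_2>0$, independent of $m$, $Y$ and $\Theta$, such that the following holds. Let Properties~\ref{pM}--\ref{pY} and Assumptions~\ref{aref}--\ref{aenv} hold, with $\eps\le\eps_0$, $d=0$ and exact state measurements. Then a deterministic adaptive controller ensures \eqref{statecon}--\eqref{goal} under the feasibility condition
\[
\textbf{C2:}\qquad\eps T\ge K_2(m+1).
\]
\end{theorem}
\begin{proof}
Let $\mu=c_2\eps$ with $c_2$ small. By Lemma~\ref{l:brake}(b), the damping law $\tau=-\frac\eps4\sat(\dot q/\eps)$ takes any single-well plant from $H\le\bar E+1$ to $H\le\mu^2$ within a time $T_b=C/\eps$. Call $\vartheta\in\Theta$ \emph{consistent} if $Y\vartheta=\tau$ almost everywhere along the past trajectory.

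\textit{Step 1 (one attempt):} Apply damping for time $T_b+1$, and then select a consistent $\hat\theta$. The last unit of motion has speed $O(\mu)$ and is also a motion of the model $\hat\theta$. By Lemma~\ref{l:brake}(a) with $b=1$, the current state is within $O(\mu)$ of that model's equilibrium $\hat x$.

On this model, simulate damping from $Rx_d(T)$ for time $T_b$, and append a unit-time cubic ending at $\hat x$. Reversing this curve gives an \emph{ascent} from $\hat x$ to $x_d(T)$. Now plan a unit-time cubic from the current state to $\hat x$, one unit of rest, and the ascent. For small $c_2$, the plan requires force at most $\eps/4$ on the model. Apply this force in open loop. After each time unit, and at the end, abandon the attempt and start another if the motion has departed from the plan.

\textit{Step 2 (number of attempts):} The consistency equations define an affine subspace of $\mathbb R^m$ containing $\theta$. By uniqueness of solutions, a departure from the plan removes $\hat\theta$ from this subspace and so lowers its dimension. Hence one of the first $m+1$ attempts succeeds. Each attempt lasts at most $C/\eps$.

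While a plan is followed, the true and model energies have the same derivative $\dot q^\top\tau$. Hence $H\le\bar E+C\mu^2$. During the last unit of a failed attempt, $H$ changes by $O(\eps)$. Thus $H\le\bar E+1$ throughout.

\textit{Step 3 (capture):} After a success, $\hat x$ is the true equilibrium, and the ascent requires force at most $\eps/4$ on the true plant. Apply damping until time $T-T_b-1$. By C2, the state is then within $O(\mu)$ of $\hat x$. Track the ascent using \eqref{track}, and then track $q_d$ as in Algorithm~\ref{alg}. Two applications of Lemma~\ref{l:track} complete the proof.
\end{proof}

\begin{remark}\label{r:energy}
The order of C2 in $\eps$ is optimal. If $\|\tau\|\le\eps$ and $d=0$, then $\sqrt H$ changes at rate at most $\eps/\sqrt{2k_1}$, whatever the controller knows.
\end{remark}

\section{The Limit of Model-Free Control}
Let $n=2N$ with $N\ge2$, and identify $q$ with $(z_1,\dots,z_N)\in\mathbb C^N$. With $\omega_j\triangleq2^{j/N}/4$, define
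\begin{equation}
P_0(q)\triangleq\tfrac12\sum_j\omega_j^2|z_j|^2,\qquad q_d(t)\triangleq(\ee^{\ii\omega_jt})_{j=1}^N.
\label{nominal}
\end{equation}

\begin{theorem}\label{th:lower}
Let $p\ge1$ be an integer, and let
\[
1<a<1+\frac1p-\frac{12}{n-2}.
\]
There exist $c_0,C_0>0$ such that the following holds for every $X>0$ and all sufficiently small $\eps$. Take $x(0)=0$, $d=0$, $\phi_\tau\equiv\eps$ and the reference \eqref{nominal}. For every deterministic model-free controller, there is a plant $M=I$, $P=P_0+U$ with these properties.

(i) The function $U$ is smooth and vanishes near the origin and near the reference. Moreover, $\|\nabla U\|\le C_0\eps$, and $\|\nabla^iU\|\le1/32$ for $2\le i\le p+1$.

(ii) Either $\|x(t)\|>X$ for some $t\le\eps^{-a}$, or
\[
\|x(t)-x_d(t)\|\ge c_0\qquad\forall t\le\eps^{-a}.
\]
\end{theorem}

Plants satisfying (i) are single-well with $k_0=k_2=1$ and $k_1=1/64$. They satisfy Assumption~\ref{aref} with $k_3=\sqrt n$ and $\F[q_d]=0$. Thus Theorem~\ref{th:free} applies to them, and so does Theorem~\ref{th:adapt} when a regressor is supplied.

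We build $U$ along the trajectory, so that unexplored configurations push the state away from the reference. Progress is then possible only close to earlier paths. The difficulty is that a configuration may have been explored with any velocity. We show that crossing paths and tangent paths both cover too little of any route to the reference.

\subsection{The Nominal Plant}
The free flow $\Phi_s$ of $M=I$, $P=P_0$ preserves the norm
\[
|x|_\omega^2\triangleq\sum_j(\omega_j^2|z_j|^2+|\dot z_j|^2),
\]
which we use for distances between states. Also, $R\Phi_s=\Phi_{-s}R$. Define
\begin{align*}
\mathbb T&\triangleq\{q:|z_j|=1\ \forall j\},\\
\mathcal T_+&\triangleq\{x:q\in\mathbb T,\ \dot z_j=\ii\omega_jz_j\ \forall j\},
\end{align*}
and $\mathcal T\triangleq\mathcal T_+\cup R\mathcal T_+$. The reference lies in $\mathcal T_+$.

Fix a small $r_0>0$ with $\dist(0,\mathcal T)>2r_0$. The following facts hold on $\mathcal T$, and hence uniformly for free motions $q^0(s)$ whose states are within $2r_0$ of $\mathcal T$.
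\begin{itemize}
\item Each coordinate is $z_j=A_j\ee^{\ii\omega_js}+B_j\ee^{-\ii\omega_js}$ with $\big||A_j|-|B_j|\big|\ge3/4$.
\item The angular momenta $\ell_j\triangleq\operatorname{Im}(\bar z_j\dot z_j)$ satisfy $|\ell_j|\ge c$.
\item If $\hat v$ is the unit vector along $\dot q^0(0)$, then $\hat v^\top\dot q^0(s)\ge c$ for $|s|\le2$. This arc is therefore a graph $q=\Gamma(\hat v^\top q)$. We extend $\Gamma$ smoothly to $\mathbb R$ with uniformly bounded derivatives.
\end{itemize}

Let $y\triangleq\ell_1/\ell_2-\omega_1/\omega_2$. This function vanishes on $\mathcal T$ and is invariant under $\Phi_s$ and under scaling of the velocity. Consequently $\dot q^\top\nabla_{\dot q}y=0$. Near $\mathcal T$, we also have $\|\nabla_{\dot q}y\|\ge c$. For a constant $\Lambda$ chosen below, define
\[
W(x)\triangleq\min\{r_0,\ \dist(x,\mathcal T)+\Lambda|y(x)|\},
\]
with $W=r_0$ where $\dist(x,\mathcal T)\ge r_0$. The function $W$ is Lipschitz, vanishes on the reference, and is invariant under $\Phi_s$ and $R$.

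Choose $\gamma$ with $1/(N-1)<\gamma<(1+1/p-a)/6$. For a small constant $\eta$ chosen below, set
\begin{gather*}
f\triangleq\eps/\eta^2,\quad\delta\triangleq f^{1/p},\quad\sigma\triangleq f^\gamma,\quad T\triangleq\eps^{-a},\\
L\triangleq\lfloor\sigma^2/f\rfloor,\qquad\beta\triangleq f\delta\sigma^{-6}\log^2(1/f).
\end{gather*}
Here $f$ will bound the force, $\delta$ is the width of an explored path, and $L$ is a time over which the motion stays nearly free. As $\eps\to0$,
\begin{equation}
f\le\delta\le\sigma^2,\quad L\to\infty,\quad\frac{\delta}{\sigma\beta L}\to0,\quad\beta T\to0.
\label{scales}
\end{equation}

We use one classical result \cite[Ch.~II]{schmidt}. If $1,\alpha_1,\dots,\alpha_{N-1}$ is a basis of a real number field of degree $N$, then $\max_j\dist(l\alpha_j,\mathbb Z)\ge c|l|^{-1/(N-1)}$ for all integers $l\ne0$. Apply it to $\alpha_j=\omega_j/\omega_N$, with $l$ the integer nearest to $\omega_Ns/2\pi$. This gives
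\[
\max_j|\ee^{\ii\omega_js}-1|\ge c|s|^{-1/(N-1)}\qquad(|s|\ge1),
\]
the case $l=0$ being immediate. Since $\gamma>1/(N-1)$, for any fixed $C$ and small $\eps$,
\begin{equation}
|s|\le C/f,\ \ \max_j|\ee^{\ii\omega_js}-1|\le C\sigma\ \implies\ |s|<1.
\label{dio}
\end{equation}

\subsection{Construction of the Potential}
For an integer $t$ with $0\le t\le T-1$, \emph{step} $t$ is the interval $I_t\triangleq[t,t+1]$. Let
\[
\mathcal K_t\triangleq q([0,t])\cup\mathbb T.
\]
We construct $U=\sum_tU_t$ one step at a time. If $W(x(t))=r_0$, set $U_t=0$.

Otherwise, let $q^0(s)$ be the free motion from $x(t)$, and let $\xi(s)\triangleq\nabla_{\dot q}y(\Phi_sx(t))$. Near $q^0([0,1])$, define $s(q)$ by $\hat v^\top q^0(s(q))=\hat v^\top q$, and set
\[
\psi(q)\triangleq\xi(s(q))^\top\big(q-q^0(s(q))\big).
\]
On the free arc, $\psi=0$ and $\nabla\psi=\xi$, because $\xi^\top\dot q^0=0$.

By mollifying an indicator function, choose a smooth cutoff $\chi$ with $\|\nabla^i\chi\|\le C\delta^{-i}$ for $i\le p+1$. We require $\chi=1$ near all points that are within $\delta$ of $q^0([0,1])$ and at least $5\delta$ from $\mathcal K_t$. Its support is within $2\delta$ of that arc and at least $4\delta$ from $\mathcal K_t$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma y(x(t))\ge0$, and set
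\[
U_t\triangleq-\varsigma\eta f\chi\psi.
\]
Since $\psi=O(\delta)$ on the support,
\begin{equation}
\|\nabla^iU_t\|\le C\eta f\delta^{1-i},\qquad1\le i\le p+1,
\label{bump}
\end{equation}
with $C$ independent of $\eta$ and $\Lambda$.

The function $U_t$ vanishes near $q([0,t])$. By Definition~\ref{def:free}, adding it does not alter the motion up to time $t$. We then run the controller until $t+1$ and repeat. The trajectory so constructed is the closed-loop trajectory of the final plant.

The supports are disjoint by induction. Indeed, if they are disjoint up to step $t$, then $\|\tau-\nabla U\|\le C\eta f\le f$ on that step for small $\eta$. The path on $I_t$ then stays within $f/2$ of the free arc. So the support of $U_t$ is within $3\delta$ of $q(I_t)$, and all later supports avoid it.

It follows that \eqref{bump} holds for $U$. This proves part (i) of the theorem for small $\eta$. Variation of constants also gives
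\begin{equation}
|x(s)-\Phi_{s-s'}x(s')|_\omega\le f|s-s'|\qquad\forall s,s'.
\label{drift}
\end{equation}
We call a time $s\in I_t$ \emph{covered} if $\dist(q(s),\mathcal K_t)\le5\delta$.

\begin{lemma}\label{l:push}
The constants $\Lambda$, $\eta$ and $c_*>0$ can be chosen so that the following holds for small $\eps$. If $W(x(t))\le4r_0/5$ and the covered times in $I_t$ have measure at most $c_*$, then
\[
W(x(t+1))\ge W(x(t))+\eta f.
\]
\end{lemma}
\begin{proof}
We have $\dot y=(\nabla_{\dot q}y)^\top(\tau-\nabla U)$. At an uncovered time $s$,
\[
-\nabla U=\varsigma\eta f\big(\xi(s-t)+O(f)\big),\qquad\|\tau\|\le\eta^2f.
\]
Hence $\varsigma\dot y\ge c\eta f$ there, if $\eta$ is small. At covered times, $\varsigma\dot y\ge-C\eta f$. For small $c_*$, the value of $|y|$ therefore increases by at least $c\eta f/2$ over the step. Meanwhile, $\dist(x,\mathcal T)$ changes by at most $C\eta f$. These constants do not depend on $\Lambda$, so a large $\Lambda$ gives the claim.
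\end{proof}

\subsection{Tracing a Successful Motion Backward}
From now on, assume that $\|x\|\le X$ on $[0,T]$, and let constants depend on $X$. Write $W_t\triangleq W(x(t+1))$. Suppose, for a contradiction, that there is a first step $t_0$ with $W_{t_0}\le r_0/4$.

Define the distance between two steps, up to reversal, by
\[
D(t,t')\triangleq\min_{s\in I_t,\ s'\in I_{t'},\ \pm}|x(s')-S_{\pm1}x(s)|_\omega.
\]
Call step $t$ \emph{new} if
\begin{equation}
D(t,t')>\beta(t-t')\qquad\text{for all steps }t'\le t-L.
\label{new}
\end{equation}
We construct a chain $t_0>t_1>\cdots$. If $t_i$ is new, move to $t_{i+1}=t_i-1$. Otherwise, jump to a step $t_{i+1}$ that violates \eqref{new} for $t=t_i$. Stop at the first index $J$ at which either $W_{t_J}\ge3r_0/4$, or $\lceil r_0/(\eta f)\rceil$ moves from new steps have been made. The chain does stop, because $W_0=r_0$.

Let $\mathcal N$ be the set of new steps among $t_0,\dots,t_{J-1}$. On each of them, $r_0/5\le W\le4r_0/5$. There are at most $T/L\le1/f$ jumps, and $D=0$ for adjacent steps. Therefore
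\begin{equation}
\sum_{i<J}\big(D(t_i,t_{i+1})+f\big)\le\beta T+Jf\le C.
\label{cost}
\end{equation}

Let $t\in\mathcal N$ and $t'\le t-L$. We call $t'$ \emph{tangent} to $t$ if there exist $s\in I_t$, $s'\in I_{t'}$ and $\lambda\in\mathbb R$ with
\begin{equation}
\|q(s')-q(s)\|\le5\delta,\quad\|\dot q(s')-\lambda\dot q(s)\|\le\sigma D(t,t').
\label{tangent}
\end{equation}
Steps with $t-L<t'<t$ are not regarded as tangent.

\subsection{Encounters That Are Not Tangent}
\begin{lemma}\label{l:cross}
Let $t\in\mathcal N$. Consider the times $s\in I_t$ at which $q(s)$ is within $5\delta$ of $\mathbb T$, or of the path of an earlier step not tangent to $t$. Their measure tends to zero as $\eps\to0$, uniformly in $t$ and in the controller.
\end{lemma}
\begin{proof}
\textit{Step 1 (the torus):} Along the free motion from $x(t)$,
\[
|z_j|^2-1=|A_j|^2+|B_j|^2-1+2|A_jB_j|\cos(2\omega_js+\varphi_j)
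\]
for some phases $\varphi_j$. Within $r_0$ of $\mathcal T$, these functions all vanish identically only on $\mathcal T$. The set $\{r_0/5\le W\le4r_0/5\}$ is compact and misses $\mathcal T$. So for some $j$, the constant term or the amplitude has modulus at least $c$. That function is $O(\delta)$ only for a time $O(\sqrt\delta)$. By \eqref{drift}, this bounds the time covered by $\mathbb T$.

\textit{Step 2 (recent steps):} Let $s\in I_t$ and $t-L\le s'\le t$. From \eqref{drift} and $\big||A_j|-|B_j|\big|\ge3/4$,
\[
\|q(s)-q(s')\|\ge\tfrac34\max_j|\ee^{\ii\omega_j(s-s')}-1|-4f|s-s'|.
\]
If the left side is at most $5\delta$, then \eqref{dio} gives $|s-s'|<1$. The same inequality then gives $|s-s'|\le C\delta$. Hence the recent steps cover only times in $[t,t+C\delta]$.

\textit{Step 3 (one old step):} Let $t'\le t-L$ be not tangent to $t$, and put $D=D(t,t')$. By \eqref{new} and \eqref{scales}, $\delta=o(\sigma D)$. Using the graph of the free arc from $x(t)$, define on $I_{t'}$
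\[
g(s')\triangleq q(s')-\Gamma(\hat v^\top q(s')).
\]
Then $\ddot g=\Xi(x(s'))+O(f)$ almost everywhere, where
\[
\Xi(x)\triangleq-\nabla P_0+\Gamma'(\hat v^\top q)\,\hat v^\top\nabla P_0-\Gamma''(\hat v^\top q)(\hat v^\top\dot q)^2.
\]
The map $\Xi$ is Lipschitz on bounded sets and even in $\dot q$. It vanishes at $\Phi_ux(t)$ for $|u|\le2$. By \eqref{drift}, every state of step $t'$ is within $D+2f$ of such a state or its reversal. Thus $\|\ddot g\|\le CD$.

Call $s'\in I_{t'}$ \emph{close} if $\|q(s')-q(s)\|\le5\delta$ for some $s\in I_t$. At a close time, $g=O(\delta)$, and $\Gamma'(\hat v^\top q(s'))$ is within $O(\delta)$ of a multiple of $\dot q(s)$. Since \eqref{tangent} fails,
\[
\|\dot g(s')\|\ge\sigma D-C\delta\ge\sigma D/2.
\]
Split $I_{t'}$ into $O(1/\sigma)$ intervals on which $\dot g$ varies by at most $\sigma D/4$. In each interval, the close times have diameter $O(\delta/(\sigma D))$. The same bound holds for the times of $I_t$ that they cover, because speeds are bounded and $\hat v^\top\dot q\ge c$ on $I_t$. Hence step $t'$ covers a time of at most
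\begin{equation}
C\delta/(\sigma^2D).
\label{onestep}
\end{equation}

\textit{Step 4 (summation):} We claim that, among any $L$ consecutive steps, at most $C\sigma^{-2}$ come within $5\delta$ of $q(I_t)$. Cover $q(I_t)$ by $O(\sigma^{-2})$ balls of radius $\sigma^2$ centered on it. Each center $\zeta$ has $|\zeta_j|\ge3/4$ for all $j$.

During the $L$ steps, the path stays within $O(\sigma^2)$ of one free motion. Project the $j$th coordinate of that motion onto the direction of $\zeta_j$. At any time $s'$ when the path is within $5\delta$ of the ball,
\[
\alpha_j\cos(\omega_js'+\varphi_j)=|\zeta_j|+O(\sigma^2),
\]
with amplitudes $\alpha_j\ge1/2$ and phases $\varphi_j$ independent of $s'$. This determines each angle $\omega_js'+\varphi_j$ modulo $2\pi$, up to its sign and an error $O(\sigma)$. By \eqref{dio}, two such times with the same $N$ signs differ by less than one. This proves the claim.

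Now group the old steps by $iL\le t-t'<(i+1)L$, for $i\ge1$. In group $i$, \eqref{new} gives $D>\beta iL$. By \eqref{onestep}, the total time covered is at most
\[
\sum_{1\le i\le T}\frac{C\delta}{\sigma^4\beta iL}\le\frac{C}{\log(1/f)}.\qedhere
\]
\end{proof}

\subsection{Tangent Encounters}
A tangent step can cover much more than \eqref{onestep}. However, the restoring force bends paths of different speeds differently, so such a tangency cannot recur soon.

\begin{lemma}\label{l:tan}
Let $\mathcal Q$ be the set of steps tangent to at least one step of $\mathcal N$. Then $|\mathcal Q|=o(1/f)$, uniformly in the controller.
\end{lemma}
\begin{proof}
\textit{Step 1 (scales):} For a tangency \eqref{tangent}, we have $|\lambda|\le C$ and $x(s')=S_\lambda x(s)+O(\sigma D)$, where $D=D(t,t')$. The definition of $D$ then implies $\big||\lambda|-1\big|\ge cD$. Assign to the tangency the power of two $\rho$ with $\rho\le\big||\lambda|-1\big|<2\rho$. By \eqref{new},
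\begin{equation}
c\beta L\le\rho\le C,\qquad t-t'\le C\rho/\beta.
\label{range}
\end{equation}
There are $O(\log(1/f))$ such scales. Fix one, and note that $f\le\sigma\rho$ by \eqref{scales}.

\textit{Step 2 (blocks):} Divide $t_0,\dots,t_{J-1}$ greedily into consecutive blocks, so that the terms of \eqref{cost} internal to each block sum to at most $\sigma\rho$. There are $O(1/(\sigma\rho))$ blocks, each with $O(\sigma\rho/f)$ steps.

Let $x_*$ be a state of the first step of a block. Apply \eqref{drift} along the links of the block, using the fact that $\Phi_u$ and $R$ are isometries. Every state of every step in the block then has the form
\begin{equation}
S_{\pm1}\Phi_ux_*+O(\sigma\rho),\qquad|u|\le C\sigma\rho/f.
\label{block}
\end{equation}
At a tangency of scale $\rho$ to this block, we absorb the sign into $\lambda$ and obtain
\begin{equation}
x(s')=S_\lambda\Phi_ux_*+O(\sigma\rho).
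\label{repr}
\end{equation}
Sort these tangencies into four classes, according to whether $\lambda\ge0$ and whether $|\lambda|>1$.

\textit{Step 3 (no recurrence):} Take two tangencies $(s_i',u_i,\lambda_i)$, $i=1,2$, of the same scale, block and class. Put $\Delta=u_2-u_1$ and $\Delta'=s_2'-s_1'$. We claim that $|\Delta'|\le L$ implies $|\Delta'|<1$.

With $x_1=\Phi_{u_1}x_*$ and $E\triangleq\sigma\rho+f|\Delta'|$, equations \eqref{drift} and \eqref{repr} give
\[
S_{\lambda_2}\Phi_\Delta x_1=\Phi_{\Delta'}S_{\lambda_1}x_1+O(E).
\]
Represent the $j$th mode of a state by the real $2\times2$ matrix with columns $\omega_jz_j$ and $\dot z_j$. Then $\Phi_s$ and $S_\lambda$ act by right multiplication with
\[
\begin{bmatrix}\cos\omega_js&-\sin\omega_js\\ \sin\omega_js&\cos\omega_js\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}1&0\\0&\lambda\end{bmatrix}.
\]
The matrix of $x_1$ has determinant $\omega_j\ell_j$, so its inverse is bounded. Cancelling it yields, for every $j$,
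\begin{equation}
\begin{aligned}
\cos\omega_j\Delta'&=\cos\omega_j\Delta+O(E),\\
\sin\omega_j\Delta'&=\lambda_2\sin\omega_j\Delta+O(E),\\
\sin\omega_j\Delta&=\lambda_1\sin\omega_j\Delta'+O(E).
\end{aligned}
\label{trig}
\end{equation}

We first show that $E=O(\sigma\rho)$. If $\rho\ge\sigma$, this follows from $fL\le\sigma^2$. If $\rho<\sigma$, then $E=O(\sigma)$ and $\lambda_2=\pm1+O(\sigma)$. The first two lines of \eqref{trig} and \eqref{dio} give $|\Delta'\mp\Delta|<1$. The bound on $u$ in \eqref{block} then gives $f|\Delta'|\le C\sigma\rho$, as required.

The last two lines of \eqref{trig} now imply
\[
(1-\lambda_1\lambda_2)\sin\omega_j\Delta'=O(\sigma\rho).
\]
Within one class, $|1-\lambda_1\lambda_2|\ge\rho$. Hence $\ee^{2\ii\omega_j\Delta'}=1+O(\sigma)$ for every $j$, and \eqref{dio} proves the claim.

\textit{Step 4 (counting):} For a fixed scale and block, any $L$ consecutive steps therefore contain $O(1)$ tangent steps. Suppose that the block spans a time interval of length $T'$. By \eqref{range}, it has at most $C(T'+\rho/\beta)/L$ tangent steps of scale $\rho$. The lengths $T'$ sum to at most $T\le1/\beta$. Summing over blocks and scales, and using \eqref{scales}, gives
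\[
|\mathcal Q|\le\frac{C\log(1/f)}{\sigma\beta L}\le\frac{C\sigma^3}{\delta}=o(1/f).\qedhere
\]
\end{proof}

\subsection{Completion of the Proof}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
Only part (ii) remains. Call $t\in\mathcal N$ \emph{heavy} if its covered times have measure greater than $c_*$. We first show that there are $o(1/f)$ heavy steps.

For a heavy step $t\notin\mathcal Q$, remove from its covered times those counted in Lemma~\ref{l:cross}. The remaining set $\mathcal E_t$ has measure at least $c_*/2$. Since $\hat v^\top\dot q\ge c$ on $I_t$, the image $q(\mathcal E_t)$ contains at least $c/\delta$ points that are $\delta$-separated. Each is within $5\delta$ of the path of a step in $\mathcal Q$.

The points chosen for different steps are also $\delta$-separated. Indeed, if $t'<t$ are heavy steps outside $\mathcal Q$, then $t'$ is not tangent to $t$. All times covered by $t'$ were therefore removed from $\mathcal E_t$.

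The path of a step has bounded length, so its $5\delta$-neighborhood contains at most $C/\delta$ points that are $\delta$-separated. Hence there are at most $C|\mathcal Q|$ heavy steps outside $\mathcal Q$. By Lemma~\ref{l:tan}, there are $o(1/f)$ heavy steps in all.

Now follow $W_t$ along the chain, backward in time. A move from a new step that is not heavy lowers it by at least $\eta f$, by Lemma~\ref{l:push}. A move from a heavy step raises it by at most $Cf$. A jump from $t$ to $t'$ raises it by at most $C(D(t,t')+f)\le C\beta(t-t')$. Since $\beta T\to0$,
\[
0\le W_{t_J}\le r_0/4+o(1)-\eta f|\mathcal N|.
\]
But the stopping rule gives $W_{t_J}\ge3r_0/4$ or $\eta f|\mathcal N|\ge r_0$. Both are impossible for small $\eps$.

Thus $W_t>r_0/4$ for every step, and $W(x(t))\ge r_0/5$ on $[0,T]$. The function $W$ vanishes on the reference, and its Lipschitz constant does not depend on $X$. This gives $\|x-x_d\|\ge c_0$ on $[0,T]$.
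\end{proof}

\begin{remark}
Taking $p=1$ shows that no deterministic model-free design can replace C1 by a condition $\eps^aT\ge K$ with a fixed $a<2$ in all dimensions. This remains true if $K$ may depend on $n$, and if the controller is given the exact inertia and the gravity vector up to an error $C_0\eps$.
\end{remark}

\section{Consequences for Prescribed Performance Functions (PPF)}
The error envelopes in \cite{gb} have the form
\[
\phi(t)=(\phi^0-\phi^\infty)(1+\kappa t^\nu)^{-1}+\phi^\infty,
\]
where $\kappa>0$ sets the rate of contraction. The preceding results bound the rates that each kind of controller can guarantee.

\begin{coro}
Take the data of Theorem~\ref{th:lower} with $p=1$, and consider the plants satisfying its part (i). Fix $\nu>0$, $0<\phi^\infty<c_0$ and $\phi^0>2(\bar X+k_3)+c_0$. For small $\eps$, the specification $\|x(t)-x_d(t)\|<\phi(t)$ for all $t\ge0$ can be guaranteed

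(a) by an adaptive controller, if Property~\ref{pY} holds and $\kappa\le c\,(\eps/(m+1))^\nu$;

(b) by Algorithm~\ref{alg}, if $\kappa\le c\,\eps^{2\nu}$;

(c) by no deterministic model-free controller, if $\kappa\ge C\eps^{a\nu}$.
\end{coro}
\begin{proof}
For (a) and (b), take $T=\kappa^{-1/\nu}$, which satisfies C2 or C1, respectively. On $[0,T]$, the error is at most $\bar X+k_3<\phi^0/2\le\phi(t)$. Afterward it is at most $\eps<\phi^\infty$.

For (c), the specification keeps $\|x\|$ below $X=\phi^0+k_3$. For large $C$, it also gives $\|x-x_d\|<c_0$ at time $\eps^{-a}$. This contradicts Theorem~\ref{th:lower}.
\end{proof}

\section{Conclusion}
A regressor enlarges the set of feasible specifications for input-constrained E--L systems. For undisturbed single-well plants with a fixed number of parameters and exact measurements, torque of order $1/T$ meets a deadline $T$. Without a regressor, torque of order $1/\sqrt T$ suffices, and no deterministic controller improves this exponent in all dimensions.

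The lower bound is a worst-case statement, and its plant depends on the controller and on $\eps$. It does not cover randomized controllers or $n<16$. The exact exponent for fixed $n$, and a matching controller for $p>1$, remain open. The constants in C1 and C2 have not been evaluated, and no experiments are reported.

\end{document}
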